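# Sharp Generalization Analysis of Cones of Losses via Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that the self-concordance parameter $\nu$ of a convex cone of nonnegative losses acts as a sample compression size. For every distribution, the empirical losses on $m$ examples dominate the true losses throughout the cone, once the distribution is reweighted by a factor $(1-u)^2$ with $\mathbb E u^2\le(1+o(1))\nu/m$. A companion bound holds with sample and distribution exchanged. There is no boundedness, kurtosis or small-ball assumption, and no logarithm of the dimension or sample size. For quadratic losses in $d$ variables $\nu=d$, and the constant one is attained both by Gaussian data, at the Marchenko–Pastur edge, and by extremely heavy-tailed data. As an application we bound the loss of sparse kernel canonical correlation analysis in all projection dimensions at once, with no union bound over dimensions, addressing a question of Hussain, Shawe-Taylor, Hardoon and Dhanjal. We also obtain logarithm-free relative deviation bounds and the exact first-order sample size threshold in the small-ball bound for the least singular value.

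**Index Terms**—Canonical correlation analysis, kernel methods, leave-one-out stability, sample compression bounds, sample covariance, self-concordant barriers.

## I. INTRODUCTION

Sparse kernel algorithms select $k$ training examples and then learn, without regularization, in the subspace those examples span. Hussain *et al.* [1] bounded the loss of such algorithms by combining sample compression with Vapnik–Chervonenkis (VC) theory. For sparse kernel canonical correlation analysis (SKCCA) their bound covers one projection direction. They asked how to treat several directions without a union bound.

The obstacle is a parameter count. The loss of a many-dimensional projection is a positive semidefinite quadratic form in $d=2k$ features, and such forms have order $d^2$ parameters. Yet one fact about them costs only $d$ examples: the span of a sample is a compression scheme of size $d$, so a new point leaves it with probability at most $d/(m+1)$. This fact concerns only forms that vanish on the sample. We ask whether it extends to all forms.

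It does, with the same leading constant. Let $P$ denote expectation and $P_m$ the sample average. We prove that for every distribution on $\mathbb R^d$, with high probability, all positive semidefinite quadratic forms $q$ satisfy

$$P\,\frac{q}{1+q}\;\le\;P_m\,q+(1+o(1))\frac dm ,\tag{1}$$

where $o(1)$ tends to zero as $d\to\infty$, uniformly in $m$ and $P$. Large multiples of the squared distance to the span recover the compression bound. For Gaussian data, (1) is an asymptotic equality at the lower Marchenko–Pastur edge $(1-\sqrt{d/m})^2$, for every ratio $d/m<1$ (Theorem 3). The compression bound and the spectral edge are thus two extremal cases of one distribution-free inequality.

The explanation is not specific to matrices. The number $d$ in (1) is the parameter of the barrier $-\ln\det$ used in semidefinite programming. Our main result (Theorem 2) holds for every convex cone of nonnegative losses, with $d$ replaced by the parameter $\nu$ of any self-concordant barrier. The quantity that governs the iteration count of interior-point methods therefore also governs generalization. For semidefinite and polyhedral cones it gives the worst case exactly to first order (Theorem 4).

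We then return to SKCCA and give a bound whose complexity term does not depend on the number of directions (Theorem 5). Its empirical term is the mean squared error. The Appendix shows that no such uniform bound exists if the empirical term counts errors, as it does in [1]. Section V treats other learning problems.

## II. RELATED WORK

Sample compression is due to Littlestone and Warmuth [2]. The leave-one-out bound $d/(m+1)$ also appears for sampled convex programs [3]. These results control violations of hard constraints. For real-valued losses, the relative deviation bounds of [4], [5] and the truncated norm comparison of [6, Thm. 11.2] pay a VC-type dimension times a logarithm. For the particular case of truncated least squares, leave-one-out arguments remove the logarithm in expectation [7], [8].

Lower bounds on a sample covariance usually restrict the distribution. Matrix Chernoff bounds need bounded summands and lose a factor $\ln d$ [9]. The logarithm-free results of Srivastava and Vershynin [10], Oliveira [11], Koltchinskii and Mendelson [12] and Yaskov [13] are expressed through moments or small-ball probabilities of the marginals.

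Reweighting a small part of the data is also an established idea. Cohen *et al.* [14] show that a uniform sample of $m$ rows approximates a matrix in which a fraction of order $d\ln d/m$ of the rows is reweighted. Upper bounds after deleting sample points appear in [15], [16]. We know of no earlier bound with the exact constant of (1), or for general cones.

Our proofs borrow from several sources.

- Barrier potentials for sums of matrices come from [17] and [10].
- Self-concordant regularizers were introduced to online learning by Abernethy, Hazan and Rakhlin [18]; see also [19]. Their regret bounds are for bounded losses and contain $\nu\ln m$. They are the closest precedent we know for $\nu$ as a measure of statistical complexity.
- Stability through regularization goes back to [20].
- Averaging over a final segment of the sample, to turn a leave-one-out bound into a tail bound, is taken from Aden-Ali *et al.* [21].

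The new ingredients are an exact stability inequality for barriers (Lemma 1) and a variational problem in which it leads to a cancellation (Lemma 2). The value of the barrier, which is the source of the logarithm in regret bounds, never enters the estimates.

## III. GENERALIZATION ERROR ANALYSIS

### A. Preliminaries

Let $C$ be a proper cone in a Euclidean space, that is, closed, convex, pointed and with nonempty interior. Let $C^*$ be its dual, and write $X\preceq Y$ when $Y-X\in C^*$. A hypothesis is a point $A\in C$, an example is a point $X\in C^*$, and the loss is

$$q_A(X)=\langle A,X\rangle\ge0 .$$

The examples $X_1,\dots,X_m$ are i.i.d. with an arbitrary law $P$. We write $\mu f$ or $\mu[f]$ for the integral of $f$ against a measure $\mu$, and put $\psi(q)=q/(1+q)$.

*Definition 1 (Barrier [22]):* A *$\nu$-barrier* for $C$ is a convex $C^3$ function $F:\operatorname{int}C\to\mathbb R$ that tends to infinity at the boundary and satisfies

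$$|D^3F(Z)[E,E,E]|\le2\big(D^2F(Z)[E,E]\big)^{3/2},\qquad F(tZ)=F(Z)-\nu\ln t\quad(t>0).$$

The cone of $d\times d$ positive semidefinite matrices has the $d$-barrier $-\ln\det$. Taking $X=zz'$ gives the quadratic losses $z'Az$. The second-order cone has a $2$-barrier in every dimension. Every proper cone of dimension $n$ has a barrier with $\nu\le n$ [23]. Barriers restrict to linear sections through the interior, and their parameters add over products.

We use three standard facts [22, Ch. 2].

- **(B1)** $-\nabla F(Z)\in\operatorname{int}C^*$ and $\langle Z,-\nabla F(Z)\rangle=\nu$.
- **(B2)** $D^2F(Z)$ is positive definite, and $Z\pm E\in C$ whenever $D^2F(Z)[E,E]\le1$. Hence $\langle E,Y\rangle^2\le D^2F(Z)[E,E]\,\langle Z,Y\rangle^2$ for all $E$ and all $Y\in C^*$.
- **(B3)** For $B\in\operatorname{int}C^*$, the sublevel sets of $F+\langle\cdot,B\rangle$ are compact subsets of $\operatorname{int}C$.

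### B. Leave-One-Out Analysis

The first lemma extends the Sherman–Morrison formula, as an inequality, to every barrier and every convex penalty.

*Lemma 1 (Stability):* Let $R$ be convex, possibly taking the value $+\infty$, and let $Y\in C^*$. Suppose $Z_0$ minimizes $F+R+\langle\cdot,B\rangle$ and $Z_1$ minimizes $F+R+\langle\cdot,B+Y\rangle$, both with finite value. Then

$$\langle Z_1,Y\rangle\ge\psi(\langle Z_0,Y\rangle).$$

*Proof:* Assume $Y\ne0$, and put $\ell_j=\langle Z_j,Y\rangle>0$ and $E=Z_0-Z_1$. Optimality gives

$$\langle\nabla F(Z_0)+B,-E\rangle+R(Z_1)-R(Z_0)\ge0,$$
$$\langle\nabla F(Z_1)+B+Y,E\rangle+R(Z_0)-R(Z_1)\ge0 .$$

Adding these and applying (B2) along the segment from $Z_1$ to $Z_0$,

$$\ell_0-\ell_1\ge\int_0^1D^2F(Z_1+sE)[E,E]\,ds\ge\int_0^1\frac{(\ell_0-\ell_1)^2\,ds}{(\ell_1+s(\ell_0-\ell_1))^2}=\frac{(\ell_0-\ell_1)^2}{\ell_0\ell_1}.$$

Thus $0\le\ell_0-\ell_1\le\ell_0\ell_1$, which gives $\ell_1\ge\ell_0/(1+\ell_0)$. ■

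This already gives a bound in expectation with no lower-order term.

*Theorem 1:* If $C$ has a $\nu$-barrier, then for every $P$ and every nonempty $\mathcal K\subseteq C$,

$$\mathbb E\inf_{A\in\mathcal K}P_mq_A\;\ge\;\inf_{A\in\mathcal K}P\psi(q_A)-\frac\nu m .$$

*Proof:* Let $a$ be the infimum on the right. We may enlarge $\mathcal K$ to $\{A\in C:P\psi(q_A)\ge a\}$, which is closed, convex and meets $\operatorname{int}C$. Fix $\rho\in\operatorname{int}C^*$ and put $S=\sum_iX_i$. Let $Z$ minimize $F+\langle\cdot,S+\rho\rangle$ over $\mathcal K$, and let $Z^{(i)}$ be the minimizer with $X_i$ left out.

For $A\in\mathcal K$ we have $\langle A-Z,\nabla F(Z)+S+\rho\rangle\ge0$. By (B1) and Lemma 1,

$$\langle A,S+\rho\rangle\ge\langle Z,S\rangle-\nu\ge\sum_{i=1}^m\psi(\langle Z^{(i)},X_i\rangle)-\nu .$$

Each summand is at most one. It has mean at least $a$, because $Z^{(i)}\in\mathcal K$ is independent of $X_i$. Hence $\mathbb E\min\{m,\inf_{\mathcal K}\langle A,S+\rho\rangle\}\ge ma-\nu$. Scale $\rho$ down to zero and use bounded convergence. ■

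To treat all levels $a$ at once, we replace the constraint by a reward. For a finite measure $\mu$ on $C^*$ and $B\in\operatorname{int}C^*$, define

$$Z(\mu,B)=\arg\min_Z\big\{F(Z)+\langle Z,B\rangle-\mu[\psi(q_Z)]\big\},\qquad u_{\mu,B}(x)=\psi(\langle Z(\mu,B),x\rangle).$$

Since $\psi$ is bounded and concave, the minimizer exists and is unique by (B2) and (B3). It depends continuously on $B$, on a scalar multiple of $\mu$, and on the positions of finitely many atoms. This gives all the measurability used below.

*Lemma 2:* With $Z=Z(\mu,B)$ and $u=u_{\mu,B}$:

1. $\mu[(1-u)^2X]\preceq B$;
2. $\langle Z,B\rangle=\nu+\mu[u-u^2]$;
3. $\langle Z(\mu,B+x),x\rangle\ge u(x)$ for every $x\in C^*$;
4. $\langle Z,x\rangle\ge u_{\mu+\delta_x,B}(x)$ for every $x\in C^*$.

*Proof:* We have $\psi'=(1-\psi)^2$. Locally uniformly in $Z\in\operatorname{int}C$, the norm of $X\in C^*$ is at most a constant times $\langle Z,X\rangle$. So $\psi'(\langle Z,X\rangle)X$ is bounded and we may differentiate under the integral. The minimizer is characterized by

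$$-\nabla F(Z)+\mu[(1-u)^2X]=B.\tag{2}$$

Item 1 follows from (B1). Pairing (2) with $Z$ and using $q\psi'(q)=\psi(q)-\psi(q)^2$ gives item 2. Item 3 is Lemma 1.

For item 4, let $\tilde Z=Z(\mu+\delta_x,B)$, $q=\langle\tilde Z,x\rangle$ and $w=\psi'(q)\in(0,1]$. Equation (2) for $\tilde Z$ shows that $B-wx\in\operatorname{int}C^*$ and that $\tilde Z=Z(\mu,B-wx)$. Lemma 1 with $Y=wx$ gives $w\langle Z,x\rangle\ge\psi(wq)\ge w\psi(q)$. ■

The term $\mu[u]$ in item 2 is exactly what leave-one-out estimates in item 3. It will cancel, leaving a comparison of $\mu[u^2]$ with $\nu$.

### C. The Main Bound

For $\varepsilon,\delta\in(0,1)$ define

$$\eta(\nu)=\frac1m\left[\frac{\nu}{1-\varepsilon}+\frac{2}{\varepsilon^2}\ln\frac2\delta\right].\tag{3}$$

The choice $\varepsilon=1/2$ gives $(2\nu+8\ln(2/\delta))/m$. For fixed $\delta$, taking $\varepsilon$ of order $\nu^{-1/3}$ gives $(\nu+O(\nu^{2/3}))/m$.

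*Theorem 2 (Barrier Bound):* Let $C$ have a $\nu$-barrier and let $P$ be any distribution on $C^*$.

(a) With probability at least $1-\delta$ there is a measurable $u:C^*\to[0,1]$ such that

$$P[(1-u)^2X]\preceq P_mX,\qquad Pu^2\le\eta(\nu).$$

(b) If $PX$ exists, then with probability at least $1-\delta$ there are $u_1,\dots,u_m\in[0,1]$ such that

$$\frac1m\sum_{i=1}^m(1-u_i)^2X_i\preceq PX,\qquad\frac1m\sum_{i=1}^mu_i^2\le\eta(\nu).$$

The weights depend on the sample and on $P$, but not on the hypothesis. Since $\psi(q)=\min_u\{(1-u)^2q+u^2\}$, part (a) gives $P\psi(q_A)\le P_mq_A+\eta(\nu)$ for all $A\in C$. This includes (1).

*Proof:* We first work with a Poisson sample and an offset $\rho\in\operatorname{int}C^*$, and then remove both.

*Step 1: The Poisson sample.* Draw $N\sim\mathrm{Poisson}(m)$ examples and give them independent uniform arrival times $\tau_i\in[0,m]$. Let $\mathcal S=(N,X_1,\dots,X_N)$, and let $\mathbb E_\tau$ denote expectation given $\mathcal S$. Put

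$$I_t=\{i:\tau_i\le t\},\qquad S_t=\sum_{i\in I_t}X_i,\qquad\mu_t=\sum_{i\in I_t}\delta_{X_i},\qquad J=((1-\varepsilon)m,m].$$

A subscript $t-$ means that an example arriving at time $t$ is omitted.

The pairs $(\tau_i,X_i)$ form a Poisson process of intensity $dt\otimes P$. For bounded $g_t(x)$, predictable in the natural filtration of this process, the exponential martingale [24] gives

$$\mathbb E\exp\Big(\sum_{\tau_i\in J}g_{\tau_i}(X_i)-\int_JP[e^{g_t}-1]\,dt\Big)\le1.\tag{4}$$

Also, for any $h\ge0$, which may depend on $\mathcal S$,

$$\mathbb E_\tau\sum_{\tau_i\in J}h(\tau_i,I_{\tau_i},i)=\int_J\mathbb E_\tau\sum_{i\in I_t}h(t,I_t,i)\,\frac{dt}t.\tag{5}$$

Indeed, given $\mathcal S$, each index lies in $I_t$ independently with probability $t/m$. So both sides equal $m^{-1}\sum_i\int_J\mathbb E_\tau h(t,I_t\cup\{i\},i)\,dt$. Finally, comparing power series shows that

$$\int_J\frac{dt}t=\ln\frac1{1-\varepsilon}\le\frac{\varepsilon(1-\varepsilon/2)}{1-\varepsilon}.\tag{6}$$

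*Step 2: Weights for (a).* Let $Z_t=Z(tP,S_t+t\rho)$ and $u_t(x)=\psi(\langle Z_t,x\rangle)$. Define

$$u(x)=\frac1{\varepsilon m}\int_J\mathbb E_\tau u_t(x)\,dt,\qquad V=m\,Pu^2 .$$

Lemma 2(1) gives $P[(1-u_t)^2X]\preceq S_t/t+\rho$. Averaging and applying Jensen's inequality,

$$P[(1-u)^2X]\preceq\frac1m\sum_{i=1}^NX_i+\rho.\tag{7}$$

Apply (4) with $g_t=-\varepsilon u_{t-}$. Since $1-e^{-s}\ge s-s^2/2$ for $s\ge0$, and $u_{t-}=u_t$ for almost every $t$, we have $\mathbb Ee^W\le1$ for

$$W=\int_JP\Big[\varepsilon u_t-\frac{\varepsilon^2}2u_t^2\Big]dt-\varepsilon\sum_{\tau_i\in J}u_{\tau_i-}(X_i).$$

By Lemma 2(3), $u_{\tau_i-}(X_i)\le\langle Z_{\tau_i},X_i\rangle$. Hence (5) and Lemma 2(2) give

$$\mathbb E_\tau\sum_{\tau_i\in J}u_{\tau_i-}(X_i)\le\int_J\mathbb E_\tau\langle Z_t,S_t\rangle\frac{dt}t\le\int_J\Big(\frac\nu t+\mathbb E_\tau P[u_t-u_t^2]\Big)dt.\tag{8}$$

The terms linear in $u_t$ cancel in $\mathbb E_\tau W$. By Jensen's inequality and (6),

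$$\mathbb E_\tau W\ge\varepsilon\Big(1-\frac\varepsilon2\Big)\int_J\mathbb E_\tau Pu_t^2\,dt-\varepsilon\nu\int_J\frac{dt}t\ge\varepsilon^2\Big(1-\frac\varepsilon2\Big)\Big(V-\frac\nu{1-\varepsilon}\Big).\tag{9}$$

*Step 3: Weights for (b).* Now let $Z_t=Z(\mu_t,t(PX+\rho))$ and $v_t(x)=\psi(\langle Z_t,x\rangle)$. Define

$$u_i=\frac1{\varepsilon m}\int_J\mathbb E_\tau[v_t(X_i)\mid i\in I_t]\,dt,\qquad V=\sum_{i=1}^Nu_i^2 .$$

Divide Lemma 2(1) by $t$ and average. Since $i\in I_t$ has conditional probability $t/m$, Jensen's inequality gives

$$\frac1m\sum_{i=1}^N(1-u_i)^2X_i\preceq PX+\rho.\tag{10}$$

Apply (4) with $g_t(x)=\ln(1+\varepsilon\min\{1,\langle Z_{t-},x\rangle\})$. By Lemma 2(4), $g_{\tau_i}(X_i)\ge\ln(1+\varepsilon v_{\tau_i}(X_i))$. By Lemma 2(2), for almost every $t$,

$$P[e^{g_t}-1]\le\varepsilon\langle Z_t,PX\rangle\le\frac\varepsilon t\big(\nu+\mu_t[v_t-v_t^2]\big).\tag{11}$$

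Since $\ln(1+s)\ge s-s^2/2$ for $s\ge0$, we have $\mathbb Ee^W\le1$ for

$$W=\sum_{\tau_i\in J}\Big(\varepsilon v_{\tau_i}(X_i)-\frac{\varepsilon^2}2v_{\tau_i}(X_i)^2\Big)-\varepsilon\int_J\big(\nu+\mu_t[v_t-v_t^2]\big)\frac{dt}t .$$

By (5) the linear terms cancel again:

$$\mathbb E_\tau W=\varepsilon\Big(1-\frac\varepsilon2\Big)\int_J\mathbb E_\tau\mu_t[v_t^2]\,\frac{dt}t-\varepsilon\nu\int_J\frac{dt}t .$$

The first integral is at least $\varepsilon V$ by Jensen's inequality. So the final bound in (9) holds here too.

*Step 4: The tail bound.* In both cases $\mathbb E\exp(\mathbb E_\tau W)\le\mathbb Ee^W\le1$. By Markov's inequality and (9), $V\le m\eta(\nu)$ except with probability $\delta/2$.

The integer $m$ is a median of $N$ [25]. Hence there is an $n\le m$, and also an $n\ge m$, for which the failure probability given $N=n$ is at most $\delta$. For (a), apply (7) to the first $n\le m$ examples; the remaining examples only increase its right side. For (b), extend the sample to $n\ge m$ examples, apply (10), and discard the extra terms. This proves both parts with $\rho$ added to the right sides.

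*Step 5: Removing the offset.* Let $U_j$ be the set of functions $0\le u\le1$ with $Pu^2\le\eta(\nu)$ and

$$P[(1-u)^2q_A]\le\langle A,P_mX+\rho/j\rangle\quad\text{for all }A\in C .$$

These sets decrease with $j$. They are convex, bounded and, by Fatou's lemma, closed in $L_2(P)$, so they are weakly compact. Each is nonempty with probability at least $1-\delta$. With that probability infinitely many are nonempty, and then so is their intersection. This proves (a). The same argument in $[0,1]^m$ proves (b). ■

### D. Optimality

Let $\Delta$ be the least value of $Pu^2$ over functions $0\le u\le1$ with $P[(1-u)^2X]\preceq P_mX$. As noted after Theorem 2,

$$\Delta\ge\Gamma:=\sup_{A\in C}\{P\psi(q_A)-P_mq_A\}.$$

*Theorem 3 (Gaussian Data):* Let $C$ be the semidefinite cone and $X=zz'$, with $z$ standard Gaussian in $\mathbb R^d$. If $m\to\infty$ and $d/m\to\gamma\in(0,1)$, then $\Gamma$ and $\Delta$ converge to $\gamma$ in probability.

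*Proof:* Theorem 2 gives the upper bound. Fix $c>(1-\sqrt\gamma)^2$. By the Marchenko–Pastur law [26], the number $r$ of eigenvalues of $P_mX$ below $c$ tends to infinity in probability. Let $\Pi$ project onto their eigenvectors, and take $A=t\Pi/r$ with $t=\sqrt\gamma/(1-\sqrt\gamma)$.

Then $P_mq_A\le tc$. On a new example $q_A$ has the law of $t\chi_r^2/r$, so $P\psi(q_A)\to\psi(t)=\sqrt\gamma$. Letting $c$ decrease gives the lower bound $\sqrt\gamma-t(1-\sqrt\gamma)^2=\gamma$. ■

The next bound applies to every cone. It is a statistical counterpart of the geometric lower bounds on $\nu$ in [22], [27].

*Theorem 4 (Heavy-Tailed Data):* Suppose $C^*$ has a chain of faces $\{0\}=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_r$. Then

$$\sup_P\mathbb E\Delta\ge\frac r{m+1}\Big(1-\big(1-\tfrac1r\big)^{m+1}\Big).$$

*Proof:* Pick $Y_j\in G_j\setminus G_{j-1}$, an integer $L$ and a number $T>2rL$. Choose $s_1,\dots,s_r>0$ so that, for every $j$,

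$$s_jY_j\not\preceq H_j:=T^L\sum_{i\ne j}s_iY_i .$$

This is possible. If only the terms $i<j$ are kept, the relation holds because $G_{j-1}$ is a face. Since $C^*$ is closed, it persists when the later $s_i$ are chosen small enough.

Let $P$ be uniform on the points $s_jT^lY_j$, with class $1\le j\le r$ and level $1\le l\le L$. Let $l_j$ be the largest level observed in class $j$, or zero if there is none. Then $P_mX\preceq H_j+s_jT^{l_j}Y_j$.

Let $u$ be feasible and let $x=s_jT^lY_j$ with $l>l_j$. We have $(1-u(x))^2x/(rL)\preceq P_mX$. If $(1-u(x))^2\ge2rL/T$, this implies $s_jY_j\preceq H_j$, a contradiction. So $u\ge1-\sqrt{2rL/T}$ at all such points.

Their expected total mass is the probability that the last of $m+1$ draws has strictly the largest level in its class. As $L\to\infty$, ties disappear and this tends to the expected number of occupied classes divided by $m+1$. Let $T\to\infty$ and then $L\to\infty$. ■

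For the semidefinite cone we may take $r=\nu=d$, and for a polyhedral cone of dimension $n$ we may take $r=\nu=n$. For all these cones, as $m\to\infty$, the worst-case value of $m\,\mathbb E\Delta$ lies between $\nu-o(1)$ and $\nu+O(\nu^{2/3})$. A term of order $\ln(1/\delta)/m$ is also needed. If $X\ne0$ has probability $p$, then $\Delta=p$ with probability at least $(1-p)^m$.

## IV. EXTENSIONS: SPARSE KERNEL CANONICAL CORRELATION ANALYSIS

### A. Algorithm

The data are i.i.d. pairs $(x_j,y_j)$, with kernels $\kappa_x$ and $\kappa_y$. Algorithm 3 of [1] greedily selects a set $\mathbf i$ of $k$ indices. It then performs canonical correlation analysis on the features

$$\mathbf k_x(x)=(\kappa_x(x,x_j))_{j\in\mathbf i},\qquad\mathbf k_y(y)=(\kappa_y(y,y_j))_{j\in\mathbf i}.$$

Keeping $r$ directions gives maps $f=W_x\mathbf k_x$ and $g=W_y\mathbf k_y$ into $\mathbb R^r$. Normalize them so that $P_mff'=P_mgg'=I$ and $P_mfg'=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. The reconstruction error is $\|f(x)-g(y)\|$, and

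$$P_m\|f-g\|^2=2\sum_{j=1}^r(1-\sigma_j).\tag{12}$$

### B. Generalization Error Analysis

*Theorem 5:* For $1\le k<m$ put

$$\eta_k=\frac{4k+8k\ln(em/k)+8\ln(2m/\delta)}{m-k}.$$

For any kernels and any distribution, with probability at least $1-\delta$, the following holds simultaneously for all $k$, all index sets of size $k$, all $r$, all $W_x,W_y\in\mathbb R^{r\times k}$ and all $\alpha>0$:

$$\sqrt{P\min\{\|f-g\|^2,\alpha^2\}}\le\sqrt{\frac m{m-k}P_m\|f-g\|^2}+\alpha\sqrt{\eta_k}.\tag{13}$$

In particular, the output of SKCCA satisfies

$$P\{\|f(x)-g(y)\|>\alpha\}\le\left(\frac1\alpha\sqrt{\frac{2m}{m-k}\sum_{j=1}^r(1-\sigma_j)}+\sqrt{\eta_k}\right)^2 .$$

*Proof:* As in [1], fix $\mathbf i$ and condition on the examples it indexes. The vectors $z=(\mathbf k_x(x),\mathbf k_y(y))\in\mathbb R^{2k}$ of the other $m-k$ examples are i.i.d. Apply Theorem 2(a) to $X=zz'$ with $\nu=2k$, $\varepsilon=1/2$ and failure probability $\delta/(m\binom mk)$. This gives $u$ with $Pu^2\le\eta_k$. A union bound covers all $k$ and $\mathbf i$.

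Whatever $r$ is, $\|f-g\|^2$ is a positive semidefinite quadratic form in $z$. Therefore

$$P[(1-u)^2\|f-g\|^2]\le\frac m{m-k}P_m\|f-g\|^2 .$$

Since $\min\{\|f-g\|,\alpha\}\le(1-u)\|f-g\|+u\alpha$, the triangle inequality in $L_2(P)$ gives (13). Markov's inequality and (12) give the last claim. ■

A union bound over $r$ directions multiplies the complexity term of [1, Thm. 9] by $r$. For $r=k$ it is trivial once $k\ge\sqrt m$. In contrast, $\eta_k$ is small until $k$ reaches a constant fraction of $m$. The same proof, with $z=(\mathbf k_x(x),y)$ and $\nu=k+1$, bounds the residual of kernel matching pursuit.

## V. EXTENSIONS: OTHER LEARNING DOMAINS

Our first consequence is a relative deviation bound for unbounded losses. It has the form of those in [4], [5], with $\nu$ in place of the VC dimension and its logarithmic factors.

*Corollary 1:* On the events of Theorem 2(a) and (b), respectively, every $q=q_A$ with $Pq^2<\infty$ satisfies

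$$Pq-P_mq\le2\sqrt{\eta(\nu)\,Pq^2},\qquad P_mq-Pq\le2\sqrt{\eta(\nu)\,P_mq^2}.$$

*Proof:* Use $1-(1-u)^2\le2u$ and the Cauchy–Schwarz inequality. ■

The constant $2$ in the first inequality cannot be lowered. For the hypotheses used in Theorem 3, $(Pq-P_mq)/\sqrt{Pq^2}$ approaches $2\sqrt\gamma-\gamma$, and $\gamma$ may be arbitrarily small.

Next we turn to the least singular value, which controls random design least squares. Write $\|f\|_m^2=P_mf^2$.

*Corollary 2:* Let $\mathcal V$ be any $d$-dimensional space of measurable functions, and let $\eta=\eta(d)$. With probability at least $1-\delta$, for all $f\in\mathcal V$ and $\alpha>0$,

$$\|f\|_m\ge\big\|\min\{|f|,\alpha\}\big\|_{L_2}-\alpha\sqrt\eta\ \ge\ \alpha\Big(\sqrt{P\{|f|\ge\alpha\}}-\sqrt\eta\Big).\tag{14}$$

If also $f\in L_2$, then $\|f\|_m\ge\|f\|_{L_1}-\sqrt\eta\,\|f\|_{L_2}$.

*Proof:* Let $z$ be the vector of values of a basis of $\mathcal V$. Theorem 2(a) for $zz'$ gives $\|(1-u)f\|_{L_2}\le\|f\|_m$. Now use $\min\{|f|,\alpha\}\le(1-u)|f|+u\alpha$ for the first claim, and $|f|=(1-u)|f|+u|f|$ for the second. ■

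Suppose the small-ball condition $P\{|f|\ge\kappa\|f\|_{L_2}\}\ge\beta$ of [12] holds on $\mathcal V$. Then (14) gives $\|f\|_m\ge\kappa(\sqrt\beta-\sqrt\eta)\|f\|_{L_2}$, which is nontrivial from $m=(1+o(1))d/\beta$ onward.

No smaller multiple of $d/\beta$ suffices for all $\kappa>0$. Take $z$ to be Gaussian with probability $\beta'$ slightly above $\beta$, and zero otherwise. The condition holds for small $\kappa$, but about $d/\beta'$ examples are needed to reach full rank.

For isotropic $z$ with $P\langle v,z\rangle^4\le h^2$ for all unit $v$, apply Theorem 1 to $\{A\succeq0:\operatorname{tr}A=t\}$. On this set $P\psi(q_A)\ge Pq_A-Pq_A^2\ge t-h^2t^2$. Optimizing over $t$ gives

$$\mathbb E\,\lambda_{\min}(P_mzz')\ge1-2h\sqrt{d/m}.$$

The corresponding constant in [13, Thm. 2.2] is $4$.

Finally, Tikhonov regularization replaces dimension by effective dimension. For $\lambda>0$ let $d_\lambda(M)=\operatorname{tr}M(M+\lambda I)^{-1}$.

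*Theorem 6:* Let $z$ have any distribution on a separable Hilbert space. Fix $\lambda>0$ and put $\hat\Sigma=P_m\,z\otimes z$.

(a) With probability at least $1-\delta$ there is a function $0\le u\le1$ with

$$P[(1-u)^2z\otimes z]\preceq\hat\Sigma+\lambda I,\qquad Pu^2\le\eta(d_\lambda(\hat\Sigma)).$$

(b) If $P\|z\|^2<\infty$ and $\Sigma=P\,z\otimes z$, then with probability at least $1-\delta$ there are $u_i\in[0,1]$ with

$$\frac1m\sum_i(1-u_i)^2z_i\otimes z_i\preceq\Sigma+\lambda I,\qquad\frac1m\sum_iu_i^2\le\eta(d_\lambda(\Sigma)).$$

*Proof:* In finite dimension, follow Steps 1–4 of Theorem 2 with $F=-\ln\det$ and $\rho=\lambda I$. Equation (2) gives $Z\succeq B^{-1}$. For $B=t(M+\lambda I)$ it follows that $\langle Z,t\lambda I\rangle\ge\nu-d_\lambda(M)$. Lemma 2(2) then yields

$$\langle Z,tM\rangle\le d_\lambda(M)+\mu[u-u^2].$$

So $\nu$ may be replaced by $d_\lambda(\Sigma)$ in (11), and by $\mathbb E_\tau d_\lambda(S_t/t)$ in (8). By concavity of $d_\lambda$, the latter is at most $d_\lambda(m^{-1}\sum_{i\le N}z_iz_i')$. This quantity is $\mathcal S$-measurable, and is at most $d_\lambda(\hat\Sigma)$ when $N\le m$. The rest is unchanged.

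In infinite dimension, apply this result to the projections of $z$ onto an increasing sequence of finite-dimensional subspaces with dense union. By eigenvalue interlacing, projection does not increase $d_\lambda$. The compactness argument of Step 5 gives one set of weights valid on all the subspaces. Fatou's lemma extends the inequalities to the whole space. ■

If $K$ is the kernel matrix, then $d_\lambda(\hat\Sigma)=\operatorname{tr}K(K+m\lambda I)^{-1}$, so the bound in (a) is computable from the data. It gives the analogue of (13) for regularized kernel canonical correlation analysis. The empirical term becomes $P_m\|f-g\|^2+\lambda(\|W_x\|_{\rm HS}^2+\|W_y\|_{\rm HS}^2)$, and $K=K_x+K_y$.

Part (b) applies to robust estimation. Take $\varepsilon=1/2$, $\lambda=\operatorname{tr}\Sigma/(\beta m)$ and $\delta=2e^{-\beta m}$, and delete the points with $u_i>1/2$. At most $40\beta m$ points are deleted, and those that remain satisfy

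$$\Big\|\frac1m\sum z_i\otimes z_i\Big\|\le4\|\Sigma\|+\frac{4\operatorname{tr}\Sigma}{\beta m}.$$

The corresponding estimate in [16, Lemma 2.3] has an additional logarithm of the stable rank.

## VI. CONCLUSION

For a cone of nonnegative losses, the barrier parameter plays the role that compression size plays for hard constraints. The resulting bound holds for every distribution and has the optimal leading constant. For quadratic losses it joins the compression bound for spans to the Marchenko–Pastur edge, and it shows that SKCCA pays no additional complexity for keeping all of its directions.

Two questions remain. We have not shown that the second-order term in (3) is optimal, and we expect $m\Delta\le\nu+O(\sqrt{\nu\ln(2/\delta)}+\ln(2/\delta))$. Also, Theorem 4 matches Theorem 2 only when the cone has a chain of about $\nu$ faces. We do not know the exact worst case for other cones.

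## APPENDIX

### COUNTING ERRORS IN SEVERAL DIMENSIONS

The following shows that a bound which is uniform over projections, and whose empirical term counts errors, must grow with the number of directions. For $d=2k$ and $r=k$ it must pay order $k^2/m$.

*Proposition 1:* Let $m\ge2$, $1\le r<d$ and $r(d-r)\le m$. There is a distribution on $\mathbb R^d$ and a sample-dependent $W\in\mathbb R^{r\times d}$ such that $\|Wz_i\|\le\sqrt2$ for every training point, while

$$\mathbb E\,P\{\|Wz\|>\sqrt2\}\ge\frac{r(d-r)}{4m}.$$

*Proof:* Give mass $1/m$ to each point $e_i+e_j$ with $i\le r<j$, and put the remaining mass at zero. Let $s_{ij}=-1$ if that point was observed and $s_{ij}=1$ otherwise. Set $We_i=e_i$ for $i\le r$, and $We_j=r^{-1/2}\sum_{i\le r}s_{ij}e_i$ for $j>r$.

Then $\|W(e_i+e_j)\|^2=2+2s_{ij}/\sqrt r$, so the errors are exactly the unobserved points $e_i+e_j$. Each is unobserved with probability $(1-1/m)^m\ge1/4$. ■
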